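\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\baru}{\overline{u}}
\newcommand{\barx}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\title{Beyond the Small-Gain Condition\\ for Monotone I/O Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
For monotone systems with a characteristic and bounded outputs, we strictly
weaken the small-gain condition for global stability under negative feedback.
For strictly monotone scalar-input systems with a single-crossing property,
such as tridiagonal chains, we give a necessary and sufficient condition for
global stability at all constant delays. It is stated in terms of rise times in
cascades, and when it fails there are periodic orbits for every large delay.
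\end{abstract}

\section*{Introduction}

Monotone small-gain theorems, which began with~\cite{AS03}, concern a system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad y=h(x)
\end{equation}
whose dynamics preserves order and whose output map reverses it. They give
conditions for global stability of the negative feedback loop
\begin{equation}\label{loop}
\dot x(t)=f(x(t),u(t)),\qquad u(t)=h(x(t-r)),\qquad r\ge0 .
\end{equation}
Sontag~\cite{S05} proved global convergence for $r=0$ when the extended system
\begin{equation}\label{ext}
\dot x=f(x,h(z)),\qquad \dot z=f(z,h(x))
\end{equation}
has bounded solutions and only one steady state. If (\ref{sys}) has a
characteristic $k$, the latter means that $k(k(u))=u$ has only one solution. He
attributed the gap with necessity to the fact that this condition also covers
all delays, and he asked whether its failure produces periodic orbits when $r$
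is large.

The closest related results fall into two groups:
\begin{itemize}
\item
{\em Convergence theorems.} The result has been carried to infinite
dimensions~\cite{ES06,ESS06} and to time-periodic systems~\cite{WWZ}; the paper
\cite{ESS06} traces the embedding (\ref{ext}) to Gouz\'e and Cosner. These
theorems keep a uniqueness hypothesis of the same kind.
\item
{\em Converse theorems.} Periodic orbits have been obtained from instability of
the equilibrium, for scalar equations in~\cite{MN86} and for tridiagonal loops
in~\cite{AS08,IL24}. Under a negative Schwarzian hypothesis, the local slope of
$k$ decides the small-gain condition, and this yields
dichotomies~\cite{E07,LR}.
\end{itemize}
Neither group settles the case in which $k$ has a stable fixed point and also
has two-cycles. For scalar equations it is known that such cycles need not
correspond to oscillations, see~\cite{MNgap,IS92}.

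We treat this case by sending nonconstant signals through a cascade of many
copies of (\ref{sys}), where (\ref{ext}) uses two. We assume that a
characteristic exists and that outputs are bounded. Our first theorem allows
vector inputs and arbitrary cones. It says that the small-gain condition is only
needed locally, provided that the cascade widens certain notch-shaped inputs.
Our second and main theorem is for strictly monotone scalar-input systems with a
single-crossing property. For these, {\em the loop is globally stable at every
constant delay if and only if no saturated cascade transmits a step with bounded
rise time.} We also obtain the best delay-independent bounds on the feedback
signal, and an exact answer to the question in~\cite{S05} for this class. An
example shows that no condition on $k$, or on the steady states of (\ref{ext}),
can be both necessary and sufficient.

Two ideas are borrowed. Comparing the steepness of all solutions with that of a
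step response is the method of Kolmogorov, Petrovskii and Piskunov for
parabolic equations, as developed in~\cite{DGM}. Describing large-delay
oscillations by a pair of transition layers comes from~\cite{MN86}; such layers
are computed by iteration in~\cite{PGMP}.

\section*{Definitions and Assumptions}

States lie in a closed, convex, forward invariant set $X\subseteq\R^n$. States
and input values are ordered by closed convex pointed cones with nonempty
interior, and $x\ll x'$ means that $x'-x$ is interior to the cone. Inputs are
measurable, and $f$ and $h$ are locally Lipschitz. The system is monotone:
$x(t_0)\le x'(t_0)$ and $u\le u'$ imply $x(t)\le x'(t)$ for $t\ge t_0$. The map
$h$ is anti-monotone. Throughout, we assume:
\begin{itemize}
\item[(A)]
Inputs and outputs take values in an order interval $U=[a,b]\subset\R^d$. Each
bounded subset of $X$ lies between two elements of $X$. For each $c\in U$, all
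solutions of $\dot x=f(x,c)$ converge to one state $x_c$.
\end{itemize}
This is essentially the situation used in~\cite{S05} to guarantee boundedness.
By comparison, trajectories that start in a bounded set are uniformly bounded,
$x_c$ is nondecreasing in $c$, and the compact set
$X_0=\{x\in X: x_a\le x\le x_b\}$ is forward invariant. As $x_c$ is the only
zero of $f(\cdot,c)$, it is continuous in $c$. So the {\em characteristic}
$k(c)=h(x_c)$ is continuous and anti-monotone. Outputs along trajectories in
$X_0$ have a common Lipschitz constant.

Let $w:\R\to U$ be an input that equals a constant $c$ near $-\infty$. We write
$Tw$ for the output of the trajectory with input $w$ that equals $x_c$ near
$-\infty$. Then $T^N$ is the i/o map of a cascade of $N$ copies of (\ref{sys}),
and $T$ acts on constants as $k$.

A {\em complete solution} is a solution of (\ref{loop}) that is defined and
bounded on $\R$. We need two standard facts.
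\begin{itemize}
\item[(F1)]
If a trajectory is bounded on $(-\infty,t_0]$ and $u\le c$ there, then
$x\le x_c$ there. The same holds with $\ge$.
\item[(F2)]
If the only complete solution is a constant $\barx$, then $\barx$ is globally
asymptotically stable for (\ref{loop}).
\end{itemize}
For (F1), compare on $[t-s,t]$ with the solution for input $c$ that starts at an
upper bound of the trajectory, and let $s\to\infty$. For (F2), a failure of
attraction or of stability gives uniformly bounded solutions $x^j$ and times
$t_j\to\infty$ with $|x^j(t_j)-\barx|\ge\eps$. A subsequence of
$x^j(\cdot+t_j)$ then converges to a second complete solution.

By (F1), complete solutions stay in $X_0$. For fixed $r$ they therefore form a
compact set under uniform convergence on bounded intervals. Also by (F1), the
input $u$ of a complete solution satisfies
\begin{equation}\label{comp}
u\le w\ \Rightarrow\ u(\cdot+r)\ge Tw,\qquad
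u\ge w\ \Rightarrow\ u(\cdot+r)\le Tw .
\end{equation}

For the exact criterion, inputs will be scalar, with the usual order. A
{\em downcrossing} of a real function $e$ is a pair of times $s<t$ with
$e(s)>0>e(t)$. We will then require the following, for any two trajectories
$x,x'$ on an interval $[t_0,t_1]$, with inputs $u,u'$ and with
$x(t_0)\le x'(t_0)$:
\begin{itemize}
\item[(E)]
{\em Strictness.} If $u\le u'$, with $u<u'$ on a set of positive measure, then
$x(t_1)\ll x'(t_1)$ and $h(x(t_1))>h(x'(t_1))$.
\item[(S)]
{\em Single crossing.} If $u-u'$ has no downcrossing, then neither does
$h(x')-h(x)$.
\end{itemize}

Both properties hold for {\em tridiagonal chains}, with the coordinatewise
order:
\[
\dot x_i=f_i(x_{i-1},x_i,x_{i+1}),\qquad
\frac{\partial f_i}{\partial x_{i-1}}>0,\qquad
\frac{\partial f_i}{\partial x_{i+1}}\ge0,\qquad 1\le i\le n .
\]
Here $f$ is $C^1$, $x_0$ stands for $u$, $x_{n+1}$ is absent, and $h$ is a
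strictly decreasing function of $x_n$. Goodwin loops and the circadian model
studied in~\cite{AS08} have this structure. Property (S) is the first case of
the sign-counting principle of~\cite{Sm84,MS96}, and we include a proof.

The difference $z=x-x'$ solves $\dot z=J(t)z+(e(t),0,\dots,0)^\top$, where
$e(t)$ is a positive multiple of $u(t)-u'(t)$. The matrix $J$ is bounded and
tridiagonal, with positive subdiagonal and nonnegative superdiagonal. Applying
variation of constants to $z_1,\dots,z_n$ in turn gives (E). For (S), pick $s$
with $e\le0$ before $s$ and $e\ge0$ after $s$. Then $z\le0$ up to time $s$. We
claim that afterwards $z$ stays in the closed set
\[
\Gamma=\{z:\ \text{for some $0\le j\le n$, $z_i\ge0$ for $i\le j$ and
$z_i\le0$ for $i>j$}\}.
\]
It suffices to check this for short Euler steps
$z\mapsto Pz+(\int e,0,\dots,0)^\top$, where $P=I+\int J$ is nonnegative and
close to $I$. After such a step, coordinates $i<j$ are nonnegative and
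coordinates $i>j+1$ are nonpositive. So leaving $\Gamma$ requires that
coordinate $j$ become negative and coordinate $j+1$ positive. This forces
\[
P_{jj}z_j<P_{j,j+1}|z_{j+1}|,\qquad P_{j+1,j+1}|z_{j+1}|<P_{j+1,j}z_j ,
\]
which is impossible for $P$ close to $I$. The claim follows. Now if $z_n(t)>0$,
then $t>s$ and $z(t)\ge0$, so $z\ge0$ from then on. This proves (S).

\section*{Two Criteria}

\subsection*{General Systems}

A {\em notch at} $c\in U$ is an input $v$, equal to $b$ outside a bounded
interval, such that $h(x(\cdot))\le v$ for every trajectory $x:\R\to X_0$ with
$h(x(0))=c$. For instance, given a large enough vector $q\gg0$, we may take
$v(t)=c+|t|q$ as long as this is $\le b$, and $v(t)=b$ otherwise.

\begin{quotation}
\noindent
{\bf Theorem 1.}
{\em Assume (A). Let $p\in U$, and let $V$ be the interior, relative to $U$, of
$\{c\in U:c\le p\}$. Suppose that $k^N(p)$ converges to a point $\baru\in V$.
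Suppose also that at each $c\in U$ with $c\not\ge\baru$ there is a notch $v$
that widens: for every $L$, some $T^{2N}v$ takes values in $V$ on a closed
interval of length $L$. Then $x_{\baru}$ is globally asymptotically stable for
(\ref{loop}), for every $r\ge0$.}
\end{quotation}

For $p=b$ we have $V=U$ and the condition on notches is empty. The sequence
$k^N(b)$ converges exactly when $k^2$ has one fixed point, so this case is the
small-gain theorem. The examples below show that other choices of $p$ give
strictly more. For scalar inputs, the one signal $\min\{b,\baru+|t|q\}$ is a
notch at all the required points.

To prove the theorem, fix $r$ and let $u$ denote the input of a complete
solution. If $u\le p$ on $(-\infty,0]$, repeated use of (F1) gives
$k^{2N+1}(p)\le u\le k^{2N}(p)$ there, so $u=\baru$ there. Since
$\baru\in V$, compactness gives an $L$ such that, for all complete solutions,
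$u\le p$ on $[-L,0]$ implies $u(0)\in V$. By continuity of $u$, once $u\le p$ on
an interval of length $L$, it remains $\le p$ forever.

Next, every such $u$ takes values in $V$ on some closed interval of length $L$.
Indeed, if $u\ge\baru$ on $\R$, then (\ref{comp}) gives $u\equiv\baru$.
Otherwise we may translate time so that $u(0)=c\not\ge\baru$. Then $u\le v$ for
the given notch at $c$, and (\ref{comp}) gives $u(\cdot+2Nr)\le T^{2N}v$. It
remains to note that $c'\le c''$, with $c'\in U$ and $c''\in V$, implies
$c'\in V$. In fact, for all $\tilde c\in U$ near $c'$ we have $\tilde c\le p$.
To see this, choose $0<\sigma<1$ with $c''+\sigma(b-c'')\le p$, which implies
$c'+\sigma(b-c')\le p$. If $p\gg c''$ or $p=b$, or if the cone is polyhedral,
the assertion follows at once. To cover all cones we avoid this last point, and
use only the consequence
\begin{equation}\label{below}
u\le p\quad\text{on some interval of length $L$,}
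\end{equation}
which holds in every case because $u(\cdot+2Nr)\le T^{2N}v\le p$ there. Only
(\ref{below}) is needed in the rest of the proof.

By (\ref{below}) and the preceding paragraph, $u\le p$ for all large times.
Every limit of translates $u(\cdot+t_j)$ with $t_j\to\infty$ is then $\le p$ on
$\R$, and so equals $\baru$. Thus $u(t)\to\baru$ as $t\to\infty$, and $u$ does
lie in $V$ on a closed interval of length $L$, for every cone.

Finally, apply this conclusion to a limit of translates $u(\cdot-t_j)$ with
$t_j\to\infty$. As $V$ is relatively open, $u$ itself lies in $V$ on intervals
of length $L$ arbitrarily far in the past. Hence $u\le p$ on $\R$, so
$u\equiv\baru$ and $x\equiv x_{\baru}$. Now (F2) completes the proof.

\subsection*{Single-Crossing Systems}

Let inputs be scalar, and assume (E) and (S). Then $k$ is strictly decreasing
and has a unique fixed point $\baru$. Call a pair $m<M$ in $U$ {\em expanding}
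if
\[
k(M)<m\quad\text{and}\quad k(m)>M .
\]
In that case $m<\baru<M$ and $k^2(M)>M$, so $k$ has a two-cycle. Thus the
small-gain condition excludes all expanding pairs. We will need to exclude only
some of them.

Given an expanding pair, put $\sat y=\min\{M,\max\{m,y\}\}$. Let $w_0$ be the
step that equals $m$ for $t<0$ and $M$ for $t\ge0$, and define
\[
w_{N+1}=\sat(Tw_N),\qquad
\rho_N=\text{length of }\{t: m<w_N(t)<M\}.
\]
So $\rho_N$ is the rise (or fall) time of the step response of $N$ saturated
copies of (\ref{sys}). It is an open-loop quantity and involves no delay. Call
the pair {\em regenerative} if the sequence $\rho_N$ is bounded. Let
$\alpha=\inf m$ and $\beta=\sup M$, taken over all regenerative pairs, and let
$\alpha=\beta=\baru$ if there are none. Our main result is this:

\begin{quotation}
\noindent
{\bf Theorem 2.}
{\em Assume that inputs are scalar and that (A), (E) and (S) hold.

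\smallskip\noindent
(a) For every $r\ge0$, each solution of (\ref{loop}) satisfies
$\alpha\le\liminf_{t\to\infty}u(t)\le\limsup_{t\to\infty}u(t)\le\beta$.

\smallskip\noindent
(b) If no pair is regenerative, then $x_{\baru}$ is globally asymptotically
stable for every $r\ge0$.

\smallskip\noindent
(c) Otherwise $\{\alpha,\beta\}$ is a two-cycle of $k$. For each $\eps>0$ there
is an $L$ such that, for every $r>L$, (\ref{loop}) has a nonconstant periodic
solution with a period in $(2r,2r+L)$. Its input is within $\eps$ of $\beta$ on
an interval of length $r-L$, and within $\eps$ of $\alpha$ on another.}
\end{quotation}

In particular, three properties are equivalent for these systems: global
stability at all delays, absence of nonconstant periodic solutions at all
delays, and absence of regenerative pairs. Also, the bounds in (a) cannot be
improved.

We begin the proof with some remarks, for a fixed expanding pair. Each has a
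mirror image with the roles of $m$ and $M$ exchanged, which we use freely.

Let $w$ be nondecreasing, equal to $m$ before $t_0$, larger than $m$ after
$t_0$, and eventually equal to $M$. Then $Tw=k(m)$ up to $t_0$. Applying (E) to
$w$ and its translates shows that $Tw$ is strictly decreasing after $t_0$, and
it tends to $k(M)$. Hence each $w_N$ with $N\ge1$ is a {\em ramp}: it moves
continuously and strictly monotonically between $m$ and $M$ on a bounded
interval, and it is constant on either side. It rises for even $N$ and falls for
odd $N$.

Comparison with the solution that starts at $x_a$ under a constant input gives:
\begin{itemize}
\item[(F3)]
If $k(c)<m$, there is a time $L_c$ such that, along any trajectory in $X_0$, the
output is $<m$ whenever the input has been $\ge c$ for the preceding $L_c$ units
of time.
\end{itemize}

Say that $v$ {\em rises faster than} $w$ if $v-w(\cdot-s)$ has no downcrossing
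for any $s\in\R$. Say that $v$ {\em falls faster than} $w$ if $w(\cdot-s)-v$ has
none for any $s$. The signals need not be monotone. Both relations survive when
$\sat$ is applied to both signals. Suppose that $v$ rises faster than $w$, and
that the trajectory driven by $v$ starts below every state of the one driven by
$w$. Then, by (S), the first output falls faster than the second.

\medskip\noindent
{\em Step 1: if $u$ is the input of a nonconstant complete solution, then
$m=\inf u$ and $M=\sup u$ form a regenerative pair.}

By (F1) we have $m<M$ and $x_m\le x\le x_M$, so $k(M)\le m$ and $M\le k(m)$.
Suppose that $M=k(m)$. A limit of translates is then a complete solution with
$\tilde u\ge m$ and $h(\tilde x(0))=h(x_m)$. By (E), $\tilde u=m$ on
$(-\infty,0]$. So $\tilde x=x_m$ there, and $m=\tilde u(0)=k(m)=M$, a
contradiction. Similarly $k(M)<m$. Thus the pair is expanding.

The step $w_0$ rises faster than $u$, because $m\le u\le M$. The output $h(x)$
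is a translate of $u$, and $\sat u=u$. Since $x_m\le x\le x_M$, induction with
(S) shows that $w_N$ rises faster than $u$ for even $N$, and falls faster than
$u$ for odd $N$.

Choose $\eps>0$ so that $(m+\eps,M-\eps)$ is expanding. Choose times with
$u(t_1)<m+\eps$ and $u(t_2)>M-\eps$, and put $\ell=|t_2-t_1|$. Take $N$ even if
$t_1<t_2$, and odd otherwise. Then $w_N$ spends time at most $\ell$ in
$(m+\eps,M-\eps)$, since otherwise a translate of $u$ would produce a forbidden
downcrossing. In the rising case, $Tw_N\ge k(m+\eps)>M$ until $w_N$ passes
$m+\eps$. By (F3), $Tw_N<m$ from a fixed time after $w_N$ passes $M-\eps$. The
falling case is symmetric. So $\rho_{N+1}\le\ell+L'$, with $L'$ independent of
$N$. The same estimate gives $\rho_{N+2}\le\rho_{N+1}+L'$. Hence the whole
sequence is bounded.

This proves (b), by (F2). It also shows that all complete solutions satisfy
$\alpha\le u\le\beta$, and (a) follows by taking limits of translates.

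\medskip\noindent
{\em Step 2: a regenerative pair has two ramps that reproduce each other.}

The step $w_0$ rises faster than $w_2$. By (S), $w_N$ rises or falls faster than
$w_{N+2}$, according to parity. For $N\ge1$, let $\hat w_N$ be the translate of
$w_N$ that starts to move at time $0$. For even $N$ and $s>0$, the function
$\hat w_N-\hat w_{N+2}(\cdot-s)$ is positive on $(0,s]$, so it is nonnegative
afterwards. Letting $s\to0$ gives $\hat w_N\ge\hat w_{N+2}$. For odd $N$ the
inequality is reversed.

These functions have a common Lipschitz constant, and they move only within
$[0,\sup\rho_N]$. So the even ones converge uniformly to some $\varphi$, and the
odd ones to some $\psi$. We have $\hat w_{N+1}=\sat T\hat w_N(\cdot+c_N)$, where
$c_N$ is the time at which $T\hat w_N$ enters $[m,M]$. The $c_N$ are bounded, by
(F3). Passing to subsequences, we find translates $\Psi$ of $T\varphi$ and
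$\Phi$ of $T\psi$ such that
\[
\sat\Phi=\varphi,\quad \Phi(0)=m,\qquad \sat\Psi=\psi,\quad \Psi(0)=M .
\]
By our first remark, $\Phi$ is strictly increasing on a neighborhood of
$[0,\infty)$ and tends to $k(m)$. Likewise, $\Psi$ is strictly decreasing on such
a neighborhood and tends to $k(M)$. So $\varphi$ and $\psi$ are ramps, which
move exactly on intervals $[0,\rho_+]$ and $[0,\rho_-]$. Define continuous maps
$\Theta_\pm:U\to[0,\rho_\pm]$ by
\[
\varphi(\Theta_+(y))=\sat y=\psi(\Theta_-(y)).
\]

\medskip\noindent
{\em Step 3: a regenerative pair gives periodic solutions for all large $r$.}

The loop (\ref{loop}) contains no saturation, so it does not reproduce these
ramps. We show that it does preserve the property of being steeper than them. We
specify a solution by $\xi=x(0)$ and by the input $v$ on $[0,r]$; for $t>r$ the
input is $y(t-r)$, where $y=h(x)$. In $X_0\times C([0,r],U)$, define
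\begin{align*}
D_+&=\{(\xi,v):\ \xi\le x_m,\ v(0)=m,\ v\ge\Phi\},\\
D_-&=\{(\xi,v):\ \xi\ge x_M,\ v(0)=M,\ v\le\Psi\},\\
H_+&=\{(\xi,v)\in D_+:\ v(t)\ge\varphi(\Theta_+(v(s))+t-s)
        \text{ for all }s\le t\},\\
H_-&=\{(\xi,v)\in D_-:\ v(t)\le\psi(\Theta_-(v(s))+t-s)
        \text{ for all }s\le t\}.
\end{align*}
All lower bounds imposed on $r$ below are independent of $(\xi,v)$.

Take $(\xi,v)\in H_+$. If $v(s)>\varphi(\sigma)$, then $\Theta_+(v(s))$ either
exceeds $\sigma$ or equals $\rho_+$. In both cases
$v(t)\ge\varphi(\sigma+t-s)$ for $t\ge s$. So $v$ rises faster than $\varphi$.
Since $\xi\le x_m$, (S) shows that $y$ falls faster than $\Psi$ on $[0,r]$.
Consequently, for $\sigma\ge0$ and $s\le t$ in this interval,
\begin{equation}\label{steep}
y(s)\le\Psi(\sigma)\quad\Rightarrow\quad y(t)\le\Psi(\sigma+t-s).
\end{equation}
(Use $y(s)<\Psi(\sigma')$ for $\sigma'<\sigma$, and let $\sigma'\to\sigma$.)

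We have $y(0)\ge k(m)>M$. Also $v\ge M$ on $[\rho_+,r]$, so (F3) gives
$y(\rho_++L_M)<m$ when $r\ge\rho_++L_M$. By (\ref{steep}) with $\sigma=0$, the
output equals $M$ at exactly one time $\tau\in[0,r]$. It follows that
$0<\tau<\rho_++L_M$, that $y>M$ on $[0,\tau)$, and that $\tau$ depends
continuously on $(\xi,v)$.

The input is therefore $\ge M$ on $[r,r+\tau]$. So it rises faster than
$\varphi$ on all of $[0,r+\tau]$, and (\ref{steep}) holds on that larger
interval. The data of the solution at time $r+\tau$ are
\[
P_+(\xi,v)=\big(x(r+\tau),\ y(\tau+\cdot)\big).
\]
We claim that they belong to $H_-$. Taking $s=\tau$ and $\sigma=0$ in
(\ref{steep}) gives $y(\tau+\cdot)\le\Psi$. Taking $s\ge\tau$ and
$\sigma=\Theta_-(y(s))$ gives the inequality that defines $H_-$, since
$y(s)\le\sat y(s)=\Psi(\sigma)$ and $\Psi\le\psi$ on $[0,\infty)$. As for the
state, fix $M'\in(M,k(m))$. Then $v\ge\Phi\ge M'$ from a fixed time on. The
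solution from $x_a$ with input $M'$ tends to $x_{M'}$, and $x_{M'}\gg x_M$ by
(E). So $x(r)\ge x_M$ if $r$ is large. As the input stays $\ge M$, also
$x(r+\tau)\ge x_M$. This proves the claim.

Thus $P_+:H_+\to H_-$ is continuous. Its image is relatively compact, by the
Lipschitz bound on outputs. The mirror argument gives a map $P_-:H_-\to H_+$
with the same properties.

The set $H_+$ need not be convex, but it is a retract of the nonempty closed
convex set $D_+$. Put $R(\xi,v)=(\xi,\tilde v)$, where
\[
\tilde v(t)=\max\Big\{v(t),\ \max_{0\le s\le t}
\varphi(\Theta_+(v(s))+t-s)\Big\}.
\]
This is a continuous map of $D_+$ into itself, and it is the identity on $H_+$.
To see that its image lies in $H_+$, let $s\le t$. If $\tilde v(s)=v(s)$, the
required inequality holds by the definition of $\tilde v(t)$. Otherwise
$\tilde v(s)=\varphi(\Theta_+(v(s'))+s-s')$ for some $s'\le s$. Then
$\Theta_+(\tilde v(s))\le\Theta_+(v(s'))+s-s'$, and so
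\[
\varphi(\Theta_+(\tilde v(s))+t-s)\le\varphi(\Theta_+(v(s'))+t-s')
\le\tilde v(t).
\]

By Schauder's theorem, $P_-P_+R:D_+\to D_+$ has a fixed point. This point lies
in $H_+$, so it is fixed by $P_-P_+$. It generates a solution of (\ref{loop})
with period $2r+\tau+\tau'$, where $\tau,\tau'>0$ are bounded independently of
$r$. Its input satisfies
\begin{equation}\label{plateau}
u(t)\ge\Phi(t),\qquad u(r+\tau+t)\le\Psi(t),\qquad 0\le t\le r .
\end{equation}

\medskip\noindent
{\em Step 4: proof of (c).}

These periodic inputs lie in $[\alpha,\beta]$, by Step 1. Letting $r\to\infty$
in (\ref{plateau}) gives $k(M)\ge\alpha$ for every regenerative pair, so
$k(\beta)\ge\alpha$. On the other hand, $k(\beta)\le k(M)<m$ for every such pair,
so $k(\beta)\le\alpha$. Hence $k(\beta)=\alpha$, and symmetrically
$k(\alpha)=\beta$. Given $\eps$, choose a regenerative pair with $M>\beta-\eps$
and $k(M)<\alpha+\eps$. Then $\Phi>\beta-\eps$ and $\Psi<\alpha+\eps$ from some
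time on, and (\ref{plateau}) gives (c). The proof of Theorem 2 is complete.

\subsection*{Linear Systems with a Nonlinear Output}

Both criteria can be checked by hand when the dynamics is linear. Let
$\dot x=Ax+Bu$ be monotone on $X=\R^n$, with $U=[-1,1]$ and $A$ Hurwitz. Let
\[
h(x)=-F(Cx),
\]
where $C$ is a monotone linear functional with $-CA^{-1}B=1$, and $F$ is odd,
locally Lipschitz and strictly increasing, with $|F|<1$. The impulse response
$g(t)=Ce^{tA}B$ is nonnegative, has integral one, and has only isolated zeros in
$t\ge0$. Put $g=0$ for $t<0$. Then $k=-F$, $\baru=0$, and $Tw=-F(g*w)$.

\medskip\noindent
{\em Theorem 1 goes beyond the small-gain condition for every such $(A,B,C)$.}
Choose $\ell>0$ with $|C\dot x|\le1/\ell$ on $X_0\times U$, and put
\[
\theta=1-\frac12\min_{\ell/2\le t\le2\ell}\int_{t-\ell}^{t}g\ \in\ (1/2,1).
\]
Suppose that $F(s)<s$ on $(0,\theta]$ and $F(\theta)\le1/2$. Take $p=\theta$, so
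that $k^N(p)\to0$. The input $v$ that equals $1/2$ on $[-\ell/2,\ell/2]$ and $1$
elsewhere is a notch at every $c<0$. If an input $w$ is $\le1/2$ on
$[0,\lambda]$, with $\lambda\ge\ell$, then
\[
(g*w)(t)\le1-\frac12\int_{t-\lambda}^tg\le\theta
\qquad\text{for }\ell/2\le t\le\lambda+\ell .
\]
So $-Tw\le1/2$ on an interval of length $\lambda+\ell/2$. Since $(-T)^2=T^2$,
the notch widens, and the loop is globally stable at all delays. We remain free
to choose $F$ with $F(s)>s$ somewhere in $(\theta,1)$. Then $k$ has two-cycles
and (\ref{ext}) has several steady states.

\medskip\noindent
{\em Theorem 2 applies if $(A,B,C)$ is minimal and $g$ is positive and
log-concave on $(0,\infty)$.} For this we order states by the closure $K$ of the
cone of states reachable from $0$ with nonnegative inputs. It is pointed by
observability, and has interior by controllability. For $\mu\ne0$ in the dual
cone, $\mu e^{tA}B$ is nonnegative, analytic and not identically zero. This
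gives (E), since $C$ is such a $\mu$.

Property (S) reduces to a classical fact~\cite{K68}. If $e\le0$ before $s$ and
$e\ge0$ after $s$, then $g*e\le0$ up to time $s$, and log-concavity makes
$(g*e)(t)/g(t-s)$ nondecreasing for $t>s$. So $g*e$ has no downcrossing. By the
choice of $K$, the function $C(x-x')$ in (S) is a pointwise limit of such
convolutions, so it has none either.

\medskip\noindent
{\em An explicit condition.} For these log-concave systems, the loop is globally
stable at all delays if there is a $\theta\in(0,1)$ with
\begin{equation}\label{explicit}
F(s)<s\ \text{ on }(0,\theta],\qquad 2\theta>1+F(\theta).
\end{equation}
Indeed, put $\delta=F(\theta)$ and $G(t)=\int_0^tg$, and define $c_+>c_->0$ by
\[
G(c_+)=\frac{\theta-\delta}{1-\delta},\qquad G(c_-)=\frac{1-\theta}{1-\delta}.
\]
For an expanding pair, $s=\min\{M,-m\}$ satisfies $F(s)>s$. So $s>\theta$ and
$[-\delta,\delta]\subset(m,M)$. Put $v_N=(-1)^Nw_N$, so that $v_{N+1}$ is a
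saturation of $F(g*v_N)$. If $v_N\le\delta$ before $t_0$, then
$(g*v_N)(t)\le\delta+(1-\delta)G(t-t_0)$, and so $v_{N+1}\le\delta$ before
$t_0+c_+$. If $v_N\ge-\delta$ after $t_0$, then
$(g*v_N)(t)\ge-1+(1-\delta)G(t-t_0)$, and so $v_{N+1}\ge-\delta$ after
$t_0+c_-$. Hence $\rho_N\ge N(c_+-c_-)$, and no pair is regenerative.

\medskip\noindent
{\em The characteristic does not decide stability.} Take the Hill function
\[
F(s)=\sign(s)\,\frac{s^{10}}{0.7^{10}+s^{10}} .
\]
It satisfies (\ref{explicit}) with $\theta=0.56$, because $F(\theta)<0.1$ and
$F(s)/s\le0.8^9/0.7<1$ on $(0,\theta]$. Since $F(0.84)>0.86$, the pair
$(-0.85,0.85)$ is expanding. Now consider the one-dimensional chains
\[
\dot x=\gamma(x)(u-x),\qquad y=-F(x),
\]
with $\gamma$ smooth and positive. They all have the same characteristic, and
their extended systems have the same steady states. For $\gamma\equiv1$ the loop
is globally stable at all delays, by (\ref{explicit}).

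Suppose instead that $\gamma=10^5$ for $|x|\le0.84$ and $\gamma=1$ for
$|x|\ge0.845$. We claim that $\rho_N\le1/340$ for the above pair. This holds for
$N=0$. Assume it for $N$, with $w_N$ rising, say. The state starts at $-0.85$
and needs time at least $0.005/1.7=1/340$ to reach $-0.845$. By then the input
equals $0.85$. So the state crosses $[-0.84,0.84]$ at speed at least $10^3$, and
the output is saturated outside this crossing. Thus
$\rho_{N+1}\le0.00168<1/340$. The pair is regenerative, and this second loop has
periodic orbits for all large delays.

\section*{Concluding Remarks}

We have seen that tolerance of constant delays explains only part of the gap
between the small-gain condition and global stability. A two-cycle of $k$
sustains the plateaus of a square wave. A lasting oscillation also needs its
edges to stay sharp, and under (E) and (S) the rise times determine whether they
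do. When no pair is regenerative, the pseudo-oscillations described
in~\cite{S05} eventually die out, however large the delay.

The test in Theorem 2 involves a family of saturation levels, but one
unsaturated cascade can be enough to certify stability. Let $w$ be the step from
$a$ to $b$. The comparison in Step 1 applies equally to the signals $T^Nw$. So
the loop is globally stable at all delays if, for each expanding pair, the time
that $T^Nw$ spends in $(m,M)$ tends to infinity with $N$.

Our results concern a single constant delay, and we make no claim about
stability or uniqueness of the periodic orbits. Property (S) was used in both
directions of Theorem 2. Without it, or for vector inputs, we have only the
sufficient condition of Theorem 1.

\begin{thebibliography}{99}

\bibitem{AS03}
D. Angeli and E.D. Sontag, Monotone control systems,
{\em IEEE Trans. Automat. Control} 48 (2003), 1684--1698.

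\bibitem{AS08}
D. Angeli and E.D. Sontag, Oscillations in I/O monotone systems under negative
feedback, arXiv:q-bio/0701018.

\bibitem{DGM}
A. Ducrot, T. Giletti and H. Matano, Existence and convergence to a propagating
terrace in one-dimensional reaction-diffusion equations,
{\em Trans. Amer. Math. Soc.} 366 (2014), 5541--5566.

\bibitem{E07}
G.A. Enciso, A dichotomy for a class of cyclic delay systems,
arXiv:q-bio/0601015.

\bibitem{ESS06}
G.A. Enciso, H.L. Smith and E.D. Sontag, Nonmonotone systems decomposable into
monotone systems with negative feedback,
{\em J. Differential Equations} 224 (2006), 205--227.

\bibitem{ES06}
G.A. Enciso and E.D. Sontag, Global attractivity, I/O monotone small-gain
theorems, and biological delay systems,
{\em Discrete Contin. Dyn. Syst.} 14 (2006), 549--578.

\bibitem{IL24}
A.F. Ivanov and B. Lani-Wayda, The strong unstable manifold and periodic
solutions in differential delay equations with cyclic monotone negative
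feedback, arXiv:2408.06548.

\bibitem{IS92}
A.F. Ivanov and A.N. Sharkovsky, Oscillations in singularly perturbed delay
equations, {\em Dynamics Reported (New Series)} 1 (1992), 164--224.

\bibitem{K68}
S. Karlin, {\em Total Positivity}, Stanford University Press, 1968.

\bibitem{LR}
E. Liz and G. R\"ost, Dichotomy results for delay differential equations with
negative Schwarzian, arXiv:0807.3452.

\bibitem{MN86}
J. Mallet-Paret and R.D. Nussbaum, Global continuation and asymptotic behaviour
for periodic solutions of a differential-delay equation,
{\em Ann. Mat. Pura Appl.} 145 (1986), 33--128.

\bibitem{MNgap}
J. Mallet-Paret and R.D. Nussbaum, A bifurcation gap for a singularly perturbed
delay equation, in {\em Chaotic Dynamics and Fractals}, Academic Press, 1986.

\bibitem{MS96}
J. Mallet-Paret and G.R. Sell, Systems of differential delay equations: Floquet
multipliers and discrete Lyapunov functions,
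{\em J. Differential Equations} 125 (1996), 385--440.

\bibitem{PGMP}
X. Pellegrin, C. Grotta-Ragazzo, C.P. Malta and K. Pakdaman, Metastable periodic
patterns in singularly perturbed state dependent delayed equations,
arXiv:1203.4115.

\bibitem{Sm84}
J. Smillie, Competitive and cooperative tridiagonal systems of differential
equations, {\em SIAM J. Math. Anal.} 15 (1984), 530--534.

\bibitem{S05}
E.D. Sontag, A remark on monotone I/O systems, arXiv:math/0503311.

\bibitem{WWZ}
Y. Wang, W. Wu and H. Zhou, Global convergence for time-periodic systems with
negative feedback and applications, arXiv:2501.00370.

\end{thebibliography}

\end{document}
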